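# Stability of the empirical moment matrix at the minimal sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an irreducible real algebraic set, the empirical moment matrix of degree $d$ almost surely has the correct rank $N(d)$ once $N(d)$ points have been observed. On the circle this is numerically fragile: the smallest nonzero eigenvalue is typically below $\exp(-c\sqrt d)$. We prove that this degree of instability is peculiar to dimension one. On every sphere, torus or product of spheres of dimension at least two, exactly $N(d)$ independent uniform points give a moment matrix whose condition number, in an orthonormal basis, is $\exp(d^{o(1)})$. It follows that interpolation at random nodes converges for all Gevrey functions, and that the rank can be read from a minimal sample corrupted by noise of size $\exp(-d^{o(1)})$. The proof is a multiscale analysis of a regularized Christoffel function and its dual.

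## 1 Introduction

### Inference from the rank

Pauwels, Putinar and Lasserre [15] proposed to infer the geometry of an algebraic support from the ranks of empirical moment matrices. Let $N(d)$ be the dimension of the space of polynomials of degree at most $d$ on an irreducible algebraic set. They proved that $N(d)$ independent points, drawn from any density, almost surely give a matrix of rank $N(d)$. No smaller sample can do so.

Their proof shows that a determinant is nonzero, without estimating it. They point out that rank is ill-defined in finite precision, and they leave quantitative results open. We address this question at their sample size $N(d)$, on the sets that they use for density estimation: spheres and their products.

### Random Vandermonde matrices

The problem is to bound from below the least singular value of a *square* multivariate Vandermonde matrix with independent nodes.

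With $CN\log N$ nodes, the rectangular matrix is well conditioned [1, 5]. Fewer nodes suffice if they can be designed [4, 9], subject to Landau-type density conditions [2]. Deterministic estimates, such as [6, 12], require a degree which is large relative to the number of nodes or to their inverse separation.

For the square matrix with independent nodes, the closest result is negative. Tucci and Whiting [16] proved that on the circle the least singular value is at most $N\exp(-c\sqrt N)$ with high probability. They use the product formula for Lagrange polynomials, which is not available in several variables. In dimension at least two we know of no earlier lower bound of the form $\exp(-d^{1-\varepsilon})$.

### Results

(i) On a product of spheres of dimension $k\ge2$, the least singular value at $N(d)$ uniform points is at least $\exp(-d^{o(1)})$ with high probability (Theorem 2). For $k\geq3$ the term $d^{o(1)}$ is $(\log d)^{O(\log\log d)}$. The statement fails for $k=1$, and for every nonuniform sampling law.

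(ii) We deduce convergence of interpolation at random nodes (Corollary 3) and exact rank recovery from a noisy minimal sample (Corollary 8).

Here is why dimension two is the threshold. A ball of radius $r$ contains about $(dr)^k$ sample points, with relative fluctuation $(dr)^{-k/2}$. A weight $e^\psi$, where $\psi$ has amplitude $A$ and varies at scale $r$, changes the local number of polynomial degrees of freedom by a relative amount $A/(dr)$. When $k\ge2$, weights of small amplitude dominate the fluctuations at every scale.

Several tools are borrowed. The needle polynomials come from Kroó and Lubinsky [10], in the form given in [15]. Regularized Christoffel functions were related to leverage scores in [14]. Local dimension counting goes back to Landau, see [2]. Lemma D is a Poisson version of an inequality of Grimmett and Piza [7]. The first contact argument is standard for nonlocal elliptic equations [3]. Locating a threshold by symmetry and a dimension count is reminiscent of the analysis of Reed–Muller codes in [11].

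### Organisation of the paper

Section 2 introduces the two kernels on which the argument rests. Section 3 states the main result and Section 4 the steps leading to it. Section 5 discusses noise. The proofs are gathered in Section 6, and the Appendix contains four technical lemmas.

## 2 The regularized Christoffel–Darboux kernel

### 2.1 Notations and definitions

Let
$$V=\mathbb S^{k_1}\times\dots\times\mathbb S^{k_s}\subset\mathbb R^{k+s},\qquad k_i\ge1,\quad k=k_1+\dots+k_s .$$
The group $G=\prod_i O(k_i+1)$ acts transitively on $V$. We write $\lambda$ for the invariant probability measure and $\|\cdot\|$ for the norm of $L^2(\lambda)$. Distances are Euclidean, $D$ is the diameter of $V$, and $B(x,r)$ is the closed ball in $V$. We have $\lambda(B(x,r))\asymp r^k$ for $r\le D$. The letters $c,C$ denote positive constants which depend only on $V$, unless stated otherwise.

Let $\mathcal P_m$ be the space of restrictions to $V$ of real polynomials of degree at most $m$. For large $m$, its dimension $N(m)$ is a polynomial of degree $k$ in $m$. By invariance, $\sup q^2\le N(m)\|q\|^2$ for $q\in\mathcal P_m$.

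For a finite set $X\subset V$, put $\|f\|_X^2=\sum_{x\in X}f(x)^2$ and
$$\sigma_d(X)=\min\{\|q\|_X:\ q\in\mathcal P_d,\ \|q\|=1\}.$$
Thus $\sigma_d(X)^2/|X|$ is the least eigenvalue of the empirical moment matrix in an orthonormal basis of $\mathcal P_d$.

### 2.2 The kernel and its dual

A *pair* $(\psi,m)$ consists of a smooth function $\psi$ on $V$ and a degree $m$. It defines the space $E=e^\psi\mathcal P_m\subset L^2(\lambda)$ and the inverse Christoffel function
$$K(y)=\max_{f\in E}\frac{f(y)^2}{\|f\|^2}.$$
For $w\in\mathbb R^X$, put $\|w\|_*=\max\{\sum_X wf:\ f\in E,\ \|f\|=1\}$. Given a real number $T$, called the *level*, define for $y\in V$ and $x\in X$
$$\nu(y)=\max_{f\in E}\frac{f(y)^2}{\|f\|^2+e^T\|f\|_X^2},\qquad 
\nu^*(x)=\max_{w\in\mathbb R^X}\frac{w(x)^2}{\|w\|_X^2+e^T\|w\|_*^2}.$$

The function $\nu$ locates the elements of $E$ which almost vanish on $X$. The function $\nu^*$ locates the approximate linear relations between evaluations at points of $X$. Both decrease when the level increases. We indicate the pair by a subscript when necessary.

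A maximizer is *normalized* if its denominator equals one. In that case $f^2\le\nu$ on $V$, respectively $w^2\le\nu^*\le 1$ on $X$.

**Lemma 1.** *Let $x\in X$, and let $\nu'$ be the function $\nu$ of $X\setminus\{x\}$. Then*
$$\nu^*(x)=1-e^T\nu(x)=\frac1{1+e^T\nu'(x)},\tag{1}$$
$$\sum_X\nu^*-\int\nu\,d\lambda=|X|-N(m).\tag{2}$$
*For any Borel set $B$, adding a point to $X$ increases $\sum_{X\cap B}\nu^*$ and decreases $\int_B\nu\,d\lambda$, each by an amount in $[0,1]$.*

*Proof.* Let $\mathbf v$ be the vector formed by an orthonormal basis of $E$, and let $\mathbf D$ have rows $\mathbf v(x)^\top$, $x\in X$. Then
$$\nu=\mathbf v^\top(I+e^T\mathbf D^\top\mathbf D)^{-1}\mathbf v,$$
and $\nu^*$ is the diagonal of $(I+e^T\mathbf D\mathbf D^\top)^{-1}$. The Woodbury and Sherman–Morrison formulas give (1), and comparing traces gives (2).

Adding a point decreases $\nu$ everywhere, so it increases $\nu^*$ by (1). By (2), the two total changes add up to one. ∎

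## 3 The minimal sample

### 3.1 Main result

**Theorem 2.** *Assume $k\ge2$. There is a constant $C$ such that the following holds for all large $d$. If $X$ consists of exactly $N(d)$ independent points with law $\lambda$, then with probability at least $1-\exp(-\log^2d)$,*
$$\sigma_d(X)\ge e^{-T_d},\qquad 
T_d=\begin{cases}\exp\big(C\sqrt{\log d\,\log\log d}\big),&k=2,\\[2pt] \exp\big(C(\log\log d)^2\big),&k\ge3.\end{cases}$$

The statement is unchanged by injective affine maps, so it also covers ellipsoids with the image measure.

**Corollary 3.** *Assume $k\ge2$, and let $x_1,x_2,\dots$ be independent with law $\lambda$. Let $I_d$ be interpolation in $\mathcal P_d$ at the first $N(d)$ points. Almost surely:*

- *the Lebesgue constant of $I_d$ is at most $N(d)e^{T_d}$ for all large $d$;*
- *$I_df\to f$ uniformly for every $f$ such that $\inf_{q\in\mathcal P_d}\|f-q\|_\infty=O(e^{-d^\alpha})$ for some $\alpha>0$.*

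The last condition describes the union of the Gevrey classes.

### 3.2 The assumptions are necessary

**Example 1 (the circle, cf. [16]).** Given uniform angles $\theta_0,\dots,\theta_{2d}$, the function $q(\theta)=\prod_{i=1}^{2d}\sin\frac{\theta-\theta_i}2$ belongs to $\mathcal P_d$ and vanishes at all nodes but $\theta_0$. The quantity $\log|q(\theta_0+\pi)/q(\theta_0)|$ is a sum of $2d$ independent symmetric variables with the same finite variance. By the central limit theorem, $\sigma_d(X)\le e^{-c\sqrt d}$ with probability at least $1/3$ for large $d$.

**Example 2 (other sampling laws).** Draw $N(d)$ points from a law $\mu\neq\lambda$. Choose a compact set $S$ and an open set $U\supset S$ with $\mu(U)<\lambda(S)$. For small $\varepsilon>0$ and $m=\lfloor(1-\varepsilon)d\rfloor$, we have $N(m)\lambda(S)>|X\cap U|+1$ with probability tending to one.

In that event, the diagonal kernel of $\{q\in\mathcal P_m:q|_{X\cap U}=0\}$ has integral larger than one over $S$. So this space contains a $q$ with $\|q\|=1$ and $|q(x)|\ge1$ for some $x\in S$. Multiply $q$ by a needle polynomial at $x$ of degree at most $\varepsilon d$, as recalled in the proof of Lemma A. This gives $\sigma_d(X)\le e^{-c(\mu)d}$.

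## 4 Varying weights and the multiscale argument

### 4.1 Parameters and a nonlocal operator

In this section, in Sections 6.1–6.5 and in the Appendix, $k\geq 2$ and $d$ is larger than a constant depending on $V$. We set
$$n=N(d),\qquad N'=N'(d)\asymp d^{k-1},\qquad \ell=\log d,\qquad\delta=\ell^{-6},\qquad M=\ell^{30k}.$$
Here $N'(d)$ is the derivative of the polynomial $N$. The *sample* is a set $X$ of $n$ independent points with law $\lambda$.

An *amplitude* is a number $A\ge M^3$. Its *scales* are the numbers $r=2^iMA/d\le D$, with $i=0,1,\dots$. For each of them, $M^3/D\le A/r\le d/M$.

A pair is *$\kappa$-tame* if $\psi$ is $\kappa$-Lipschitz, $|m-d|\le\kappa$, and $1\le\kappa\le d/\ell^2$.

Let $\|\psi\|_{(j)}=\sup|Z_1\cdots Z_j\psi|$, where the $Z_i$ are vector fields given by elements of the Lie algebra of $G$ of operator norm at most one. Put
$$\mathcal W(A,r)=\{\psi\in C^\infty(V):\ \|\psi\|_{(j)}\le Ar^{-j}\text{ for }0\le j\le3\}.$$

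A *frame* $\gamma=(a_i,b_i)_{i\le s}$ consists of two orthonormal vectors in each $\mathbb R^{k_i+1}$. We write $d\gamma$ for the invariant probability measure on frames. Let $O_\gamma(\theta)\in G$ rotate every oriented plane $(a_i,b_i)$ by the angle $\theta$, and define
$$\mathcal L_\gamma\psi(x)=\frac1{2\pi}\int_0^\pi\frac{2\psi(x)-\psi(O_\gamma(\theta)x)-\psi(O_\gamma(-\theta)x)}{1-\cos\theta}\,d\theta .$$
On each orbit of $O_\gamma$, this operator multiplies $e^{\mathrm il\theta}$ by $|l|$.

Let $\mathcal L\psi(x)$ be the average of $\mathcal L_\gamma\psi(x)$ over frames with $a=x$, the vectors $b_i\perp x_i$ being independent and uniform. Splitting the integral at $\theta=r$ gives, for $\psi\in\mathcal W(A,r)$,
$$|\mathcal L_\gamma\psi|\le \frac{CA}r,\qquad \operatorname{Lip}(\mathcal L_\gamma\psi)\le \frac{CA}{r^2},\qquad 
|\mathcal L_\gamma\psi(x)|\le \frac{CA}R\ \text{ if }\psi=0\text{ on }B(x,R).\tag{3}$$
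Since $\mathcal L$ commutes with $G$, it satisfies the same bounds.

The next result gives the second term in the asymptotics of the weighted Christoffel function. It is akin to the Szegő theorem for Zoll operators [8], but the amplitude is allowed to diverge and the scale to shrink.

**Proposition 4.** *Let $r$ be a scale of an amplitude $A$, and put $\xi=A/r$. Fix a constant $C_0$. If $\psi\in\mathcal W(C_0A,r)$ and $|m-d|\le C_0\xi$, then*
$$\int\big|K_{\psi,m}-n-N'(m-d+\mathcal L\psi)\big|\,d\lambda\le CN'\xi/M,$$
*where $C$ and the lower bound on $d$ may depend on $C_0$.*

Thus $m+\mathcal L\psi(x)$ plays the role of a local degree. One expects too many sample points where it is below $d$, and too few where it is above $d$.

### 4.2 Regularity and separation

**Definition.** The sample is *$(A,L)$-regular* if the following two implications hold at level $A$, for every scale $r\le L$ of $A$, every $\psi\in\mathcal W(A,r)$ and every $m$ with $|m-d|\le A/r$.

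- **(R1)** If $x\in V$ and $m+\mathcal L\psi(x)\le d-\delta A/r$, then $\nu_{\psi,m}(x)\le1/(2n)$.
- **(R2)** If $x\in X$ and $m+\mathcal L\psi(x)\ge d+\delta A/r$, then $\nu^*_{\psi,m}(x)\le1/(2n)$.

At a given level, a pair is *$(L,h)$-separated* if
$$\min(\nu(y),\nu^*(x))\le e^{-h}\qquad\text{for all }y\in V,\ x\in X\text{ with }|x-y|\le L.$$

In the next three statements, $M^3\le A\le\sqrt d$, $r_0=MA/d$, and separation refers to the level $T=M^3A$.

**Lemma 5.** *Any fixed tame pair is $(r_0,A)$-separated with probability at least $1-e^{-M}$.*

**Proposition 6.** *Let the sample be $(A,L)$-regular, with $L\le D$. Consider a $\kappa$-tame pair with $\kappa L\le A\ell^{-8}$. If it is $(r_0,A)$-separated, then it is $(L,\ell^2)$-separated.*

**Proposition 7.** *Let $1/d\le L\le D$, and put*
$$A_+=M^5A,\qquad L_+=\min\big(D,\ M^3A\,(dL)^{k/2}/d\big).$$
*Outside an event of probability at most $e^{-M/2}$, an $(A,L)$-regular sample is $(A_+,L_+)$-regular.*

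Iteration gives separation across all of $V$, so that either $\nu$ or $\nu^*$ is small everywhere. Since $|X|=N(d)$, identity (2) then shows that both have small total mass. This will prove Theorem 2.

## 5 Discussion: perturbation of the sample

Write moment matrices in a basis of the ambient polynomials of degree at most $d$ which is orthonormal for the uniform probability measure on the convex hull of $V$.

**Corollary 8.** *Let $k\ge2$ and let $d$ be large. Draw any number $n\ge N(d)$ of independent points $x_i$ with law $\lambda$. With probability at least $1-2\exp(-\log^2d)$, the following holds for all points $y_i\in\mathbb R^{k+s}$ with $|y_i-x_i|\le e^{-2T_d}$: their empirical moment matrix has exactly $N(d)$ eigenvalues larger than $e^{-3T_d}$.*

So $d^{o(1)}$ correct digits per coordinate suffice to recover the rank by thresholding, even from a minimal sample.

We do not claim that $T_d$ is optimal. A polynomial lower bound for $\sigma_d$ seems plausible, but our iteration multiplies the level by a power of $\log d$ at each step and does not give one. The proof uses the symmetries of $V$. General algebraic sets, sampled from their equilibrium measure, are not covered.

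## 6 Proofs

We fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/16]$ and to $0$ on $[1/4,\infty)$. The polynomials $g_{x,\kappa}$ and $f^x$ are defined in Lemma A.

We also use the standard decomposition $\mathcal P_m=\bigoplus_{|j|\le m}H_j$. Here $j\in\mathbb N^s$, $|j|=\sum j_i$, and $H_j$ is the tensor product of the spaces of spherical harmonics of degrees $j_i$. The complexified $H_j$ are irreducible and pairwise inequivalent under $G$. Their dimensions satisfy $N_j\le C(1+|j|)^{k-s}$.

### 6.1 The weighted Christoffel function, proof of Proposition 4

We prove the pointwise bound
$$K(x)\le n+N'\big(m-d+\mathcal L\psi(x)+C\xi/M\big).\tag{4}$$
This suffices. Indeed $\int\mathcal L\psi\,d\lambda=0$ by Lemma C, while
$$\int K\,d\lambda=N(m)=n+N'\big(m-d+O(\xi/M)\big)$$
because $\xi\le d/M$. So the nonnegative difference between the two sides of (4) has integral $O(N'\xi/M)$.

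*Localization.* Let $f=e^\psi q\in E$ have norm one. By Lemma A, $|q|\le Cd^{k/2}e^{-\psi}$. Let $\beta$ be a large constant multiple of $A/r^2$, and put
$$\phi(y)=\psi(x)+\langle\nabla\psi(x),y-x\rangle-\beta|y-x|^2 .$$
Taylor's formula gives $\phi(y)\le\psi(y)-\frac\beta2|y-x|^2$. Hence $u=e^\phi q$ satisfies $\|u\|\le1$ and $u(x)=f(x)$. On $V$, the function $\phi$ agrees with an affine function whose gradient is $O(\beta)$.

*Frequencies along an orbit.* Fix a frame $\gamma$ and any orbit $z(\theta)=O_\gamma(\theta)y$. Regard our functions as functions of $\theta$, and let $0<t\le1$.

Since $\phi$ is a trigonometric polynomial of degree one, $\operatorname{Re}\phi(\theta-\mathrm it)\le\phi(\theta)+C\beta t^2$.

Let $\psi_t$ be the Poisson extension of $\psi$ to height $t$. Since $|\partial_t^2\psi_t|=|\partial_\theta^2\psi_t|\le C\beta$, we have $\psi_t\ge\psi-t\mathcal L_\gamma\psi-C\beta t^2$.

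The function $e^{-\mathrm im\zeta}q(\zeta)$ is bounded and holomorphic in the lower half-plane. Subharmonicity therefore gives
$$\log|q(\theta-\mathrm it)|\le mt-\psi_t(\theta)+C\ell.$$
Combining these estimates and using (3),
$$\begin{aligned}\log|u(\theta-\mathrm it)|&\le t\big(m+\mathcal L_\gamma\psi(z(\theta))\big)-\tfrac\beta2|z(\theta)-x|^2+C\beta t^2+C\ell\\&\le t\big(m+\mathcal L_\gamma\psi(x)\big)+C\beta t^2+C\ell.\end{aligned}$$

Take $t=cr/M$ with $c$ small, so that $C\beta t^2\le t\xi/(2M)$. Note that $t\ge1/d$ and $t\xi/M\ge cM$. Suppose that $l>m+\mathcal L_\gamma\psi(x)+\xi/M$. Shifting the contour shows that, on every orbit, the $l$-th Fourier coefficient of $u$ has modulus at most
$$d^C\exp\big(-\tfrac t2(l-m-\mathcal L_\gamma\psi(x))\big).\tag{5}$$

*Expansion.* Let $Y_{\gamma,j}\in H_j\otimes\mathbb C$ be the positive multiple of $\prod_i\langle a_i+\mathrm ib_i,y_i\rangle^{j_i}$ which has norm one. It satisfies $Y_{\gamma,j}\circ O_\gamma(\theta)=e^{\mathrm i|j|\theta}Y_{\gamma,j}$. So (5), with $l=|j|$, also bounds $|\langle u,Y_{\gamma,j}\rangle|$ in the stated range. By Schur's lemma,
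$$u(x)=\sum_jN_j\int\langle u,Y_{\gamma,j}\rangle Y_{\gamma,j}(x)\,d\gamma,\qquad\|u\|^2=\sum_jN_j\int|\langle u,Y_{\gamma,j}\rangle|^2d\gamma.$$
The terms covered by (5) contribute at most $d^Ce^{-cM}$ to the first sum. Apply the Cauchy–Schwarz inequality to the others, and maximize over $f$. With the probability measures $\mathbb P_j=|Y_{\gamma,j}(x)|^2d\gamma$, we obtain
$$K(x)\le1+\sum_jN_j\,\mathbb P_j\big\{|j|\le m+\mathcal L_\gamma\psi(x)+\xi/M\big\}.\tag{6}$$

*Replacing the frame.* Rotate each $(a_i,b_i)$ within its plane so that $b_i\perp x_i$ and $\langle a_i,x_i\rangle\ge0$. This does not change $O_\gamma$. Put $\gamma'=(x_i,b_i)_i$ and $\alpha=|a-x|$.

The measure $\mathbb P_j$ is invariant under the stabilizer of $x$. Hence, for every $j$, the frame $\gamma'$ has the law used to define $\mathcal L\psi(x)$.

If $k_i\geq 2$, then $\langle a_i,x_i\rangle^2$ has law $\mathrm{Beta}(j_i+1,(k_i-1)/2)$ under $\mathbb P_j$. If $k_i=1$, it equals one. In both cases $\mathbb E_j|a_i-x_i|^2\le C/(j_i+1)$.

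Since $\|O_\gamma(\theta)-O_{\gamma'}(\theta)\|\le2\alpha|\theta|$,
$$|\mathcal L_\gamma\psi(x)-\mathcal L_{\gamma'}\psi(x)|\le C\int_0^\infty\min\Big(\frac A{r^2},\frac{A\alpha}{r\theta},\frac A{\theta^2}\Big)d\theta\le C\xi\sqrt\alpha.$$
This difference therefore exceeds $\xi/M$ with $\mathbb P_j$-probability at most $CM\sum_i(j_i+1)^{-1/4}$.

Now replace $\mathcal L_\gamma\psi(x)+\xi/M$ by $\mathcal L_{\gamma'}\psi(x)+2\xi/M$ in (6). Only indices with $\big||j|-d\big|\le C\xi$ are affected. Since $\sum_{|j|=l}N_j(j_i+1)^{-1/4}\le Cl^{k-5/4}$, the cost is at most $CM\xi d^{k-5/4}\le N'\xi/M$. Thus
$$K(x)\le\mathbb E\,N\big(\lfloor m+\mathcal L_{\gamma'}\psi(x)+2\xi/M\rfloor\big)+CN'\xi/M.$$
Expanding the polynomial $N$ at $d$ proves (4). ∎

### 6.2 Separation at the smallest scale, proof of Lemma 5

We use Cartan's estimate [13, Chapter I, Theorem 11] in the following form. Suppose $F$ is holomorphic on $|\zeta|\le2eR$, with $F(0)\ne0$ and $|F|\le e^H|F(0)|$. Then for $v\ge1$ we have $|F|\ge e^{-CvH}|F(0)|$ on $[0,R]$, outside a set of length at most $CRe^{-v}$.

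Single out one sample point $x$ and condition on the others. Let $\nu'\ge\nu$ be their kernel. Choose a maximal subset $Y$ of $\{\nu'>e^{-A}\}$ whose points are at mutual distances greater than $r_0$. It has at most $Cd^k$ elements.

For $y\in Y$, let $f$ be a normalized maximizer for $\nu'(y)$. By Lemma A, $q=f^y\in\mathcal P_{2d}$ satisfies
$$q(y)^2>e^{-A},\qquad q^2\le C\nu'\le Cd^k.$$
Along a unit speed geodesic from $y$, the function $q$ is entire, of exponential type at most $2d$, and bounded by $Cd^{k/2}$ on the real axis. On the complex disc of radius $8er_0$ it is therefore bounded by $e^{CMA}|q(y)|$.

Apply Cartan's estimate with $R=4r_0$ and $v=cM^2$, and integrate in polar coordinates. We get
$$\lambda\{z\in B(y,2r_0):\ \nu'(z)\le e^{-T/2}\}\le Ce^{-cM^2}.$$

Suppose that $x$ avoids these sets for all $y\in Y$, and lies within $r_0$ of a point where $\nu>e^{-A}$. Then $x$ is within $2r_0$ of $Y$, so $\nu'(x)>e^{-T/2}$. By (1), $\nu^*(x)\le e^{-T/2}\le e^{-A}$.

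Summing over the $n$ sample points bounds the failure probability by $Cd^{2k}e^{-cM^2}\le e^{-M}$. ∎

### 6.3 Propagation of smallness, proof of Proposition 6

We may assume $L>r_0$. Fix $x\in X$ and $y\in B(x,L)$.

*A barrier.* Choose at least $c(L/r_0)^k$ disjoint balls $B(z_i,r_0/2)$ with centres in $B(x,L)$. By $(r_0,A)$-separation, each ball has at least one of two properties:

- (a) $\nu\le e^{-A}$ on the ball;
- (b) $\nu^*\le e^{-A}$ at all sample points in the ball.

Select at least half of the balls, all with the same property. Summing over the selected balls, set
$$\phi_0=A\ell^{-4}\sum_i\chi\big(|\cdot-z_i|^2/r_0^2\big),\qquad\phi_\tau=e^{-\tau\mathcal L}\phi_0.$$
Let $\tau_1=C_1L$, with $C_1$ a large constant. By Lemma C, $\phi_{\tau_1}\ge cA\ell^{-4}$ on $B(x,L)$.

For $0\le\tau\le\tau_1$, let $r(\tau)$ be the largest scale of $A$ not exceeding $\min(L,\max(r_0,\tau))$. Then $\max(r_0,\tau)\le C_2r(\tau)$. Moreover $\phi_\tau\in\mathcal W(A,r(\tau))$: use the contraction property in Lemma C for $\tau\le r_0$, and the smoothing property otherwise. Define
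$$\Phi_\tau=\phi_\tau-\int_0^\tau\frac{2C_2\delta A}{\max(r_0,t)}\,dt.$$
The integral is at most $CA\ell^{-5}$. Consequently
$$\Phi_{\tau_1}\ge cA\ell^{-4}\quad\text{on }B(x,L),\tag{7}$$
$$\partial_\tau\Phi_\tau(z)\ge0\quad\Longrightarrow\quad\mathcal L\phi_\tau(z)\le-2\delta A/r(\tau).\tag{8}$$
Finally, a needle $g$ with parameter $\kappa$ satisfies
$$|m-d|+\deg g\le C\kappa\ell\le\delta A/L\le\delta A/r(\tau).\tag{9}$$

*Case (a).* Let $f$ be a normalized maximizer for $\nu(y)$. Put $q=d^{-k}f^y\in\mathcal P_{m'}$, where $m'=m+\deg g_{y,\kappa}$. Then $|q|<1$ on $V$, $|q|<e^{-A/2}$ on the selected balls, and $\|q\|_X\le e^{-T/2}$. In particular $|q|e^{\Phi_0}<1$.

Suppose there is a first time $\tau\le\tau_1$ at which $\max_V|q|e^{\Phi_\tau}=1$, attained at $z$. Then $\partial_\tau\Phi_\tau(z)\ge0$. By (8), (9) and (R1), $\nu_{\phi_\tau,m'}(z)\le1/(2n)$ at level $A$.

However, $F=e^{\Phi_\tau}q\in e^{\phi_\tau}\mathcal P_{m'}$ satisfies
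$$|F(z)|=1,\qquad\|F\|\le1,\qquad e^A\|F\|_X^2\le e^{3A-T}\le1.$$
This gives $\nu_{\phi_\tau,m'}(z)\ge1/2$, a contradiction. Hence $|q|<e^{-\Phi_{\tau_1}}$, and (7) yields $\nu(y)=d^{2k}q(y)^2\le e^{-\ell^2}$.

*Case (b).* Let $w$ be a normalized maximizer for $\nu^*(x)$. With $g=g_{x,\kappa}$, put
$$w'=d^{-1}g\,e^{\psi-\psi(x)}w,\qquad m'=m-\deg g.$$
Since $g\,e^{\psi-\psi(x)}\le C$, we have $|w'|e^{\Phi_0}<1$ on $X$. For $q\in\mathcal P_{m'}$, the function $d^{-1}e^{\psi-\psi(x)}gq$ belongs to $E$ and has norm at most $\|q\|$. Therefore
$$\Big|\sum_Xw'q\Big|\le e^{-T/2}\|q\|.$$

Suppose there is a first time $\tau\le\tau_1$ at which $W=w'e^{\Phi_\tau}$ satisfies $\max_X|W|=1$, attained at $z\in X$. By (8), (9) and (R2), $\nu^*_{-\phi_\tau,m'}(z)\le1/(2n)$ at level $A$.

However, $\|W\|_X^2\le n$. For the pair $(-\phi_\tau,m')$, the last display gives $\|W\|_*\le e^{A-T/2}$. So $\nu^*_{-\phi_\tau,m'}(z)\ge1/(n+1)$, a contradiction. By (7), $\nu^*(x)=d^2w'(x)^2\le e^{-\ell^2}$. ∎

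### 6.4 The inductive step, proof of Proposition 7

Fix a scale $r\le L_+$ of $A_+$, and put
$$\xi=A_+/r,\qquad R=r\ell^8,\qquad\rho=r\ell^{-8},\qquad L_1=\min\big(L,\ A/(M\xi)\big).$$
Then $1/d\le L_1\le\rho$, and
$$(\xi/d)^2(dL_1)^k\ge M^4.\tag{10}$$
If $L_1=L$, this follows from $r\le L_+$. Otherwise the left side equals $(d/\xi)^{k-2}(A/M)^k$, and we use $k\ge2$. Until the last step, the level is $T=M^3A$.

*Step 1: finitely many cases.* Consider the triples $(\psi,m,x)$, with $\psi\in\mathcal W(A_+,r)$, $|m-d|\le\xi$ and $x\in V$, of either of two types:
$$\text{type 1: }\ m+\mathcal L\psi(x)\le d-\delta\xi,\qquad\quad\text{type 2: }\ m+\mathcal L\psi(x)\ge d+\delta\xi.$$

Partition $V$ into at most $Cd^k$ cells of diameter at most $1/(2d)$. For each cell, fix a $\rho$-net of its $R$-neighbourhood with at most $C\ell^{16k}$ points. Call two triples equivalent if they have the same type, the same $m$, the same cell, and the same values of $\nabla\psi$ on the net after rounding the coordinates to multiples of $\xi\ell^{-8}$.

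There are at most $\exp(\ell^{17k})$ classes. Equivalent triples $(\psi,m,x)$ and $(\psi_1,m,x_1)$ satisfy
$$|x_1-x|\le L_1/2,\qquad|\nabla(\psi_1-\psi)|\le C\xi\ell^{-8}\quad\text{on }B(x,R).\tag{11}$$
Fix a class and a deterministic representative $(\psi,m,x)$.

*Step 2: repeating the weight.* The error in Lemma B is global, so we first repeat the local pattern of $\psi$ throughout $V$. Choose a maximal family of points $z_i=O_ix$, $O_i\in G$, at mutual distances greater than $5R$. It has at least $cR^{-k}$ elements. Set
$$\Psi=\sum_i\Big[\chi\Big(\frac{|\cdot-x|^2}{16R^2}\Big)\psi\Big]\circ O_i^{-1},\qquad U=\bigcup_iB(z_i,\rho).$$
Then $\Psi\in\mathcal W(CA_+,r)$, and $\Psi\circ O_i=\psi$ on $B(x,R)$. By (3),
$$|\mathcal L\Psi-\mathcal L\psi(x)|\le C\xi\ell^{-8}\quad\text{on }U.\tag{12}$$

Let $F=\sum_ig_{z_i,\ell^2/\rho}$. By Lemma A,
$$\deg F\le C\ell^{11}/r,\qquad0\le F\le2,\qquad F\le d^{-2k}\text{ outside }U.$$
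By Bernstein's inequality, the $i$-th summand is at least $1/2$ on $B(z_i,cr\ell^{-11})$. Hence $\int F\,d\lambda\ge c\ell^{-19k}$.

*Step 3: counting dimensions.* Upper signs refer to type 1 and lower signs to type 2. Put
$$\tilde m=m\pm\lfloor\delta\xi/4\rfloor,\qquad\Delta=\delta\xi N'/4.$$
Let $X'$ be a Poisson process of intensity $(n\mp\Delta)\lambda$. Form $\nu$ and $\nu^*$ from $X'$ and the pair $(\Psi,\tilde m)$. Lemma B and Proposition 4 give
$$\mathbb E\Big[\sum_{X'}F\nu^*-\int F\nu\,d\lambda\Big]=\int F\cdot\big(\mp\Delta-N'(\tilde m-d+\mathcal L\Psi)\big)\,d\lambda+O(N'\xi/M).$$
Here we used $Td^{k-1}\deg F\le CN'\xi\ell^{11}/M^2$.

By (12), the factor multiplying $F$ is at least $\delta N'\xi/3$ on $U$ for type 1, and at most $-\delta N'\xi/3$ on $U$ for type 2. All contributions from outside $U$ are $O(1)$. Also $\delta\int F\,d\lambda\ge c\ell^{-22k}$, which is much larger than $1/M$.

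Write $Z(B)=\sum_{X'\cap B}\nu^*$ for type 1, and $Z(B)=\int_B\nu\,d\lambda$ for type 2. We have shown that
$$\mathbb EZ(U)\ge c\ell^{-22k}N'\xi.$$
Cover $U$ by at most $CL_1^{-k}$ balls of radius $L_1/2$ centred in $U$. One of the centres, say $y\in B(z_i,\rho)$, satisfies
$$\mathbb EZ(B(y,L_1/2))\ge c\ell^{-22k}N'\xi L_1^k.\tag{13}$$

Write $y=O_iOx$, where $O\in G$ is a rotation with $\|O-I\|\le C\rho$. Put $\tilde\psi=\Psi\circ O_i\circ O$. The Poisson process is $G$-invariant, so (13) holds for the pair $(\tilde\psi,\tilde m)$ and the ball $B=B(x,L_1/2)$. On $B(x,R/2)$ we have $\tilde\psi=\psi\circ O$, whence
$$|\nabla(\tilde\psi-\psi)|\le C\xi\ell^{-8}\quad\text{on }B(x,R/2).\tag{14}$$

*Step 4: returning to the sample.* By (10) and (13), $(\Delta/n)\,\mathbb EZ(B)\ge M^3$. Now compute $Z(B)$ from the sample $X$ and the deterministic pair $(\tilde\psi,\tilde m)$. Lemmas 1 and D show that $Z(B)>1$ outside an event of probability $e^{-M}$.

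This pair is $C\xi$-tame. By Lemma 5, it is $(r_0,A)$-separated outside another event of probability $e^{-M}$.

Discard both events, and suppose that the sample is $(A,L)$-regular. It is then $(A,L_1)$-regular, and $C\xi L_1\le A\ell^{-8}$. By Proposition 6, the pair is $(L_1,\ell^2)$-separated. We conclude as follows.

- For type 1, some point of $X\cap B$ has $\nu^*>1/n$. So $\nu_{\tilde\psi,\tilde m}\le e^{-\ell^2}$ on $B$.
- For type 2, some point of $B$ has $\nu>1$. So $\nu^*_{\tilde\psi,\tilde m}\le e^{-\ell^2}$ on $X\cap B$.

*Step 5: the whole class.* Let $(\psi_1,m,x_1)$ belong to the class. Then $x_1\in B$, and for all $z\in V$,
$$|(\psi_1-\tilde\psi)(z)-(\psi_1-\tilde\psi)(x_1)|\le C\xi\ell^{-8}|z-x_1|.$$
For $|z-x_1|\le R/4$, this follows from (11) and (14). For other $z$, the left side is at most $CA_+=C\xi\ell^{-8}R$.

The corresponding needle has degree at most $C\xi\ell^{-7}\le|\tilde m-m|$. By Lemma A, $\nu_{\psi_1,m}(x_1)\le Ce^{-\ell^2}$ for type 1. For type 2 and $x_1\in X$, it gives $\nu^*_{\psi_1,m}(x_1)\le Ce^{-\ell^2}$. These bounds are smaller than $1/(2n)$, and they persist at the higher level $A_+$. This proves (R1) and (R2) for the class.

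There are at most $C\ell$ scales. The discarded events have total probability at most $C\ell\exp(\ell^{17k}-M)\le e^{-M/2}$. ∎

### 6.5 Proof of Theorem 2

Start with $A_0=M^3$ and $L^{(0)}=1/d$. Every sample is $(A_0,L^{(0)})$-regular, because there is no scale to check. Proposition 7 produces the sequence
$$A_i=M^{3+5i},\qquad dL^{(i+1)}=\min\big(dD,\ M^{6+5i}(dL^{(i)})^{k/2}\big).$$
Let $J$ be the first index with $L^{(J)}=D$.

- If $k=2$, then $dL^{(i)}\ge\min(dD,M^{2i^2})$. So $J\le C\sqrt{\ell/\log\ell}$.
- If $k\ge3$, then $dL^{(i)}\ge\min(dD,M^{(3/2)^i})$ for $i\ge1$. So $J\le C\log\ell$.

In both cases $T=M^3A_J\le T_d\le\sqrt d$, for a suitable constant in $T_d$. In particular, all the amplitudes are admissible.

Apply Lemma 5 and Proposition 6 to the $1$-tame pair $(0,d)$. With probability at least $1-(J+1)e^{-M/2}\ge1-e^{-\ell^2}$, this pair is $(D,\ell^2)$-separated at level $T$. Then either $\nu\le e^{-\ell^2}$ on $V$, or $\nu^*\le e^{-\ell^2}$ on $X$.

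Since $|X|=N(d)$, identity (2) gives in both cases
$$\frac1{1+e^T\sigma_d(X)^2}\le\operatorname{tr}(I+e^T\mathbf D^\top\mathbf D)^{-1}=\int\nu\,d\lambda=\sum_X\nu^*\le ne^{-\ell^2}\le\frac12.$$
Therefore $\sigma_d(X)\ge e^{-T/2}\ge e^{-T_d}$. ∎

### 6.6 Proofs of the corollaries

*Corollary 3.* The failure probabilities in Theorem 2 are summable. So almost surely, for all large $d$,
$$\|I_df\|_\infty\le N(d)^{1/2}e^{T_d}\|f\|_X\le N(d)e^{T_d}\|f\|_\infty.$$
Convergence follows from Lebesgue's inequality, since $T_d=o(d^\alpha)$ for every $\alpha>0$. ∎

*Corollary 8.* Form $\lfloor n/N(d)\rfloor$ disjoint blocks of $N(d)$ points. By Markov's inequality, at least half of them satisfy the bound of Theorem 2, with the stated probability. In that event,
$$n^{-1}\|q\|_X^2\ge\frac{e^{-2T_d}}{4N(d)}\|q\|^2\qquad(q\in\mathcal P_d).$$

Extending spherical harmonics homogeneously, we extend each $q\in\mathcal P_d$ to an ambient polynomial of degree at most $d$, whose $L^2$ norm on the convex hull is at most $\|q\|$. So the noiseless design matrix, divided by $\sqrt n$, has $N(d)$ singular values at least $e^{-T_d}/(2\sqrt{N(d)})$. Its other singular values vanish.

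By the Markov and Nikolskii inequalities on a convex body, an ambient polynomial of degree at most $d$ and norm one has gradient at most $d^C$ within distance $d^{-2}$ of the body. The noise therefore moves each singular value by at most $d^Ce^{-2T_d}$. Since $T_d/\log d\to\infty$, exactly $N(d)$ singular values exceed $e^{-3T_d/2}$. ∎

## Appendix: Technical lemmas

**Lemma A.** *For $x\in V$ and $1\le\kappa\le d$, there is a polynomial $g=g_{x,\kappa}$ of degree at most $C\kappa\ell$ such that*
$$g(x)=1,\qquad0\le g(y)\le\min(1,Ce^{-\kappa|x-y|})\quad\text{on }V.$$

*(i) Suppose that $|(\psi-\psi')(y)-(\psi-\psi')(x)|\le\kappa|x-y|$ for all $y$, and that $m'\ge m+\deg g$. Then, at any level, $\nu_{\psi,m}(x)\le C\nu_{\psi',m'}(x)$. If $x\in X$, also $\nu^*_{\psi',m'}(x)\le C\nu^*_{\psi,m}(x)$.*

*(ii) For a $\kappa$-tame pair and $f\in E$, the polynomial $f^x=g\,e^{\psi(x)-\psi}f$ has degree at most $m+\deg g\le2d$. It satisfies $f^x(x)=f(x)$ and $|f^x|\le C|f|$. In particular, $\nu\le K\le Cd^k$.*

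*Proof.* We use the needle lemma in the appendix of [15]. For an integer $v\ge1$ and $0<\theta<1$, it provides a polynomial $Q_\theta$ of degree $2v$ such that $Q_\theta(0)=1$, $|Q_\theta|\le1$ on the unit ball, and $|Q_\theta(z)|\le2^{1-\theta v}$ for $\theta\le|z|\le1$.

Take $v=\lceil3D\kappa\rceil$ and $g(y)=\prod_\theta Q_\theta((y-x)/D)^2$, the product being over the powers of two in $[1/(2\kappa),1/2]$. If $\theta\le|x-y|/D\le2\theta$ for one of them, its factor is at most $4e^{-\kappa|x-y|}$. Otherwise $\kappa|x-y|\le D$. This proves the bounds on $g$.

For (i), send $f=e^\psi q$ to $f'=e^{\psi(x)-\psi'(x)}e^{\psi'}gq$. Then $f'(x)=f(x)$ and $|f'|\le C|f|$, which gives the first inequality. Applying it to $X\setminus\{x\}$ and using (1) gives the second. Taking $\psi'=0$ proves (ii). ∎

**Lemma B.** *Consider a tame pair, a level $T\ge\ell^2$, and any finite set $X$. Let $F$ be a polynomial with $0\le F\le2$ on $V$ and $\deg F\le d/2$. Then*
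$$\Big|\sum_XF\nu^*-\int F\nu\,d\lambda-\sum_XF+\int FK\,d\lambda\Big|\le CTd^{k-1}\deg F+|X|/n.$$

*Proof.* Work in $L^2(\lambda)\oplus\mathbb R^X$, where $F$ acts by multiplication. Let $Q$ be the projection onto the second summand. Let $\Pi_t$ be the orthogonal projection onto $\{(f,e^{t/2}f|_X):f\in E\}$. Writing $\nu_t$ for the kernel at level $t$, put
$$h(t)=\operatorname{tr}(F\Pi_t)=\int F\nu_t\,d\lambda+e^t\sum_XF\nu_t.$$
By (1), we have to bound $|h(T)-\int FK\,d\lambda|$.

Differentiation gives $2\Pi_t'=(I-\Pi_t)Q\Pi_t+\Pi_tQ(I-\Pi_t)$. So $|h'(t)|$ is at most the trace norm of $(I-\Pi_t)F\Pi_t$. This operator has norm at most two. Since $F\mathcal P_{m-\deg F}\subset\mathcal P_m$, its rank is at most
$$N(m)-N(m-\deg F)\le Cd^{k-1}\deg F.$$

Finally, $K-\nu_t\geq0$ and $\int(K-\nu_t)\,d\lambda=e^t\sum_X\nu_t\le Ce^td^k|X|$. Hence $|h(-\ell^2)-\int FK\,d\lambda|\le|X|/n$. Integrate $h'$ from $-\ell^2$ to $T$. ∎

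**Lemma C.** *We have $\int\mathcal L\psi\,d\lambda=0$ for smooth $\psi$. The semigroup $e^{-\tau\mathcal L}$ preserves positivity and contracts each $\|\cdot\|_{(i)}$. Its kernel satisfies $p_\tau(x,y)\ge c\tau^{-k}$ for $|x-y|\le c\tau$. For $1/d\le\tau\le\ell$ and $i\le3$,*
$$\|e^{-\tau\mathcal L}\psi\|_{(i)}\le C(\ell/\tau)^i\|\psi\|_\infty.$$

*Proof.* By invariance, $\mathcal L$ acts on $H_j$ as a scalar $\mu_j$, and $\mu_0=0$. This proves the first claim.

Let $f\in H_j$, $j\neq0$, have norm one. The function $f_\gamma(\theta)=f(O_\gamma(\theta)a)$ is a trigonometric polynomial of degree at most $|j|$. Since $d\gamma$ is invariant under rotating the frames within their planes,
$$\mu_j=\int\sum_l|l|\,|\hat f_\gamma(l)|^2\,d\gamma.$$
Therefore
$$|j|\ge\mu_j\ge\frac1{|j|}\int|f_\gamma'(0)|^2d\gamma=\frac1{|j|}\sum_i\frac{j_i(j_i+k_i-1)}{k_i}\ge c|j|.$$

At a maximum point of $f$ we have $\mathcal Lf\ge0$. So the semigroup preserves positivity and contracts the supremum norm. It commutes with $G$, hence contracts every $\|\cdot\|_{(i)}$.

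The reproducing kernel of $H_j$ equals $N_j$ on the diagonal and is bounded by $N_j$. Bernstein's inequality reads $\|q\|_{(i)}\le m^i\|q\|_\infty$ for $q\in\mathcal P_m$. Summing over $j$ gives $p_\tau(x,x)\ge c\tau^{-k}$ and $|\nabla_yp_\tau|\le C\tau^{-k-1}$. The lower bound on the kernel follows.

For the last claim, the components of $e^{-\tau\mathcal L}\psi$ with $|j|>C\ell/\tau$ contribute at most $\|\psi\|_\infty$ to each of the four seminorms, if $C$ is large. What remains is a polynomial of degree at most $C\ell/\tau$, bounded by $2\|\psi\|_\infty$. Apply Bernstein's inequality to it. ∎

**Lemma D.** *Let $Z\ge0$ be a measurable function of finite subsets of $V$, and let $0<\Delta\le n/2$. Write $\mathbb E_t$ for expectation under the Poisson process of intensity $t\lambda$. Assume one of the following:*

- *adding a point always increases $Z$ by an amount in $[0,1]$, and $z=\mathbb E_{n-\Delta}Z$;*
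- *adding a point always decreases $Z$ by an amount in $[0,1]$, and $z=\mathbb E_{n+\Delta}Z$.*

*Then, for a sample of $n$ independent points,*
$$\mathbb P(Z\le1)\le3\sqrt n\,\exp\Big(-\frac\Delta{2n}(z-1)\Big).$$

*Proof.* We may assume $z>1$. Put $H=(Z-1)_+$, $S=\{H=0\}$ and $P(t)=\mathbb P_t(S)$. Then
$$tP'(t)=\operatorname{Cov}_t(|X|,1_S),\qquad\operatorname{Cov}_t(H,1_S)=-P(t)\,\mathbb E_tH.$$
We use the Harris–FKG inequality: increasing square integrable functions of a Poisson process are nonnegatively correlated.

In the first case, $|X|-H$ is increasing and $1_S$ is decreasing. So $tP'\le-(z-1)P$ on $[n-\Delta,n]$.

In the second case, $|X|+H$ and $1_S$ are increasing. So $tP'\ge(z-1)P$ on $[n,n+\Delta]$.

Integrating and using $P\le1$ gives $P(n)\le\exp(-\Delta(z-1)/(2n))$ in both cases. It remains to condition on $|X|=n$, an event of probability at least $1/(3\sqrt n)$. ∎
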